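# Tolerance Forces $n/(\varepsilon\log\log n)$ States in Finite-Memory Uniformity Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

How much memory does tolerance cost when samples are unlimited? A finite-state machine reads independent samples from a distribution on $n$ symbols. It must accept distributions within total variation distance $\varepsilon$ of uniform and reject those at distance at least $2\varepsilon$. For $\varepsilon\le1/(4\log^2n)$, we prove that the minimum number of states is $\Theta(n/(\varepsilon\log\log n))$. The best earlier lower bound was $\Omega(n+1/\varepsilon)$. For general radii with $\beta/\sqrt n\le\alpha\le\beta/2$ and $\alpha/\beta^2\ge\log^2n$, we also determine the minimum up to absolute constants. The lower bound treats the machine as a normalized nonnegative average over spanning trees and cancels its unknown decisions with a finite difference. It relies on a Poisson bound for the symbol counts of these trees, valid for every irreducible machine. The matching construction multiplies small preferences along a chain.

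## 1 Introduction

A tester with unlimited data is constrained by what it can remember. Hellman and Cover (1970) model this with a randomized, time-invariant automaton and count its states. Berg, Ordentlich, and Shayevitz (2022) brought distribution testing into this model. They proved that separating the uniform distribution on $n$ symbols from distributions at distance $\varepsilon$ takes between $\Omega(n+1/\varepsilon)$ and $O(n\log n/\varepsilon)$ states.

Such a tester may reject a source that is only slightly nonuniform. A *tolerant* tester must accept it (Parnas, Ron, and Rubinfeld, 2006). Given $\alpha<\beta$, it distinguishes

$$
d(p)\le\alpha\quad\text{from}\quad d(p)\ge\beta,
\qquad d(p)=\frac12\sum_{x=1}^n\Big|p_x-\frac1n\Big|.
\tag{1}
$$

The sample complexity of this task is well studied. Optimal tests save a factor of $\log n$ over learning the distribution (Valiant and Valiant, 2011). For its state complexity, we know of no earlier result beyond the lower bound inherited from $\alpha=0$.

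We determine the state complexity. At $(\alpha,\beta)=(\varepsilon,2\varepsilon)$, a direct construction spends $O(1/\varepsilon)$ states on each symbol. A factor of $\log\log n$ can be saved, and no machine saves more.

The proof adapts an argument that Opazo (2026) developed for kernel attention. There, the output is a normalized average with nonnegative weights and arbitrary values. After denominators are cleared, a finite difference over related inputs cancels the values. Nonnegativity controls the remaining denominators, and small preferences multiply along a chain. A finite-state machine has the same algebraic form. The source distribution is the query, spanning trees are the tokens, and the decisions at their roots are the values.

One obstacle is new. The degree of this representation grows with the number of states, and a tree can place much of that degree on one symbol. We show that every machine has a fixed budget for each symbol, which its trees rarely exceed.

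**Contributions.**

- A lower bound for all randomized, time-invariant tolerant testers. At $(\varepsilon,2\varepsilon)$ it raises $\Omega(n+1/\varepsilon)$ to $\Omega(n/(\varepsilon\log\log n))$.
- A construction matching this bound up to a constant, including its dependence on both radii.
- A joint Poisson bound for label counts in random directed spanning trees, without any reversibility assumption.

## 2 Task and machine

### 2.1 Tolerant uniformity testing

A machine has $S$ states, a start state, and an accept or reject label on each state. On reading $x\in[n]$ in state $i$, it moves to state $j$ with probability $P_x(i,j)$. These probabilities are arbitrary reals and do not depend on time.

For independent samples from $p$, let $\operatorname{acc}(p)$ be the limiting time average of the probability of occupying an accepting state. The machine is an $(\alpha,\beta)$-tester if

$$
d(p)\le\alpha\ \Longrightarrow\ \operatorname{acc}(p)\ge\tfrac23,
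\qquad
d(p)\ge\beta\ \Longrightarrow\ \operatorname{acc}(p)\le\tfrac13 .
$$

Let $S^\star(n,\alpha,\beta)$ be the least number of states of a tester. Logarithms are natural, and implicit constants are absolute.

### 2.2 The machine as a normalized nonnegative average

Call a machine *irreducible* if its state chain is irreducible under the uniform distribution. Draw an edge $i\to j$ with label $x$ whenever $i\ne j$ and $P_x(i,j)>0$, and give it weight $p_xP_x(i,j)$. An *arborescence* is a spanning tree whose edges all point toward one root. Its weight is the product of its edge weights.

For $p$ of full support, the Markov chain tree theorem says that the stationary probability of a state is proportional to the total weight of the arborescences rooted there (see Leighton and Rivest, 1986).

Draw an arborescence $\mathcal T$ with probability proportional to its weight under the uniform distribution. Let $K_x$ count its edges with label $x$, and let $g(\mathcal T)\in\{0,1\}$ indicate that its root accepts. For $\theta\in\mathbb R^n$, let $p_\theta$ be the distribution proportional to $(e^{\theta_x})_x$. All arborescences have the same number of edges, so

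$$
\operatorname{acc}(p_\theta)
=\frac{\mathbb E\big[e^{\langle K,\theta\rangle}g(\mathcal T)\big]}
{\mathbb E\big[e^{\langle K,\theta\rangle}\big]}.
\tag{2}
$$

The lower bound uses no further information about the values $g(\mathcal T)$.

## 3 A tight state bound

**Theorem 1 (State complexity of tolerant testing).** *Let $n$ exceed an absolute constant. Suppose $\alpha,\beta>0$ satisfy*

$$
\frac{\beta}{\sqrt n}\le\alpha\le\frac\beta2,
\qquad
\frac{\alpha}{\beta^2}\ge\log^2n,
\tag{3}
$$

*and put $m=n\alpha^2/\beta^2$. Then*

$$
S^\star(n,\alpha,\beta)=\Theta\!\left(\frac{n\alpha}{\beta^2\log\log(m+16)}\right).
$$

*In particular, for $0<\varepsilon\le1/(4\log^2n)$,*

$$
S^\star(n,\varepsilon,2\varepsilon)=\Theta\!\left(\frac{n}{\varepsilon\log\log n}\right).
$$

*The first condition in (3) alone implies $S^\star(n,\alpha,\beta)=O(n+n\alpha/\beta^2)$.*

**Chains and the matching upper bound.** Put $\theta_x=\log(np_x)$. Using $O(R)$ states for symbol $x$, a machine can multiply its odds of rejection by $\cosh(R\theta_x)$. The function $R^{-1}\log\cosh(R\theta)$ resembles $|\theta|$, with its corner rounded at scale $1/R$. Taking $R$ of order $1+\alpha/\beta^2$ gives the last statement of the theorem.

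The corner can be sharpened without using more states per symbol. A signed combination of $D$ real exponentials, divided by a power of $\cosh(R\theta)$, resolves the scale $1/(R\log D)$. Implementing the signs with nonnegative probabilities shrinks the signal by a factor $D^{O(D)}$. Multiplying over all symbols recovers this loss when $D\approx\sqrt{\log m}$. Appendix A gives the construction.

### 3.1 Why tolerance changes the problem

We outline the lower bound here and prove it in Appendix C. Suppose first that every count $K_x$ is at most $R\approx S/n$. Fix all coordinates of $\theta$ but one, and consider three values of that coordinate: $-b$, $0$, and $b$, with $b$ of order $\beta$. Using $\pm b$ on many coordinates gives a far distribution.

If the numerator $N$ of (2) were affine in this coordinate, then

$$
N(b)+N(-b)=2N(0)
$$

would hold whatever the values were. This is the three-input identity of Opazo (2026). Our numerator is not affine, so the identity needs a correction. We find a signed measure $\tau$ such that

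$$
\frac{f(b)+f(-b)}2-f(0)=\int\big(f(t)-f(0)\big)\,d\tau(t)
\tag{4}
$$

for every polynomial $f$ of degree at most $D$. A tolerant tester must accept the inputs used in this correction, provided their average distance from uniform is below $\alpha$.

Clearing the denominator reweights the inputs and can magnify a perturbation $t$ by $e^{R|t|}$. The cost of the correction is therefore an exponentially weighted first moment of $|\tau|$. We bound it by $O(b^2R\log D)$. Degree $D\approx\log m$ makes the total cancellation error small. A correct tester must then satisfy

$$
\beta^2R\log\log m\gtrsim\alpha .
$$

One logarithm comes from the order of the finite difference, and the other comes from the exponential weight.

### 3.2 Other ranges and tasks

If the second condition in (3) fails and $\beta\le1/4$, the answer lies between $\Omega(n)$ and $O(n\log^2n)$. Here the lower bound is that of Berg et al. (2022), since a tolerant tester is also an ordinary tester.

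Taking $\alpha=\beta/\sqrt n$ in the last statement of Theorem 1 gives a tester with $O(n+\sqrt n/\beta)$ states. Thus, for $\beta\le n^{-1/2}$, a constant tolerance ratio costs a factor $\Omega(\sqrt n/\log\log n)$ over no tolerance.

The lower bound at $(\varepsilon,2\varepsilon)$ also applies to estimating $d(p)$ with error below $\varepsilon/2$, by relabeling states. It applies to tolerant closeness testing as well, because a randomized machine can generate a uniform second stream at no cost in states.

## 4 Fixed budgets for tree counts

The constraint $\sum_xK_x\le S$ bounds the average count in each tree. It does not justify the assumption made in Section 3.1, because different trees may favor different symbols. The next theorem gives one set of budgets for all trees.

**Theorem 2 (Poisson bound).** *For every irreducible machine with at most $S$ states, there are $s_1,\ldots,s_n\ge0$ with $\sum_xs_x\le4S$ such that, for all $t_1,\ldots,t_n\ge0$,*

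$$
\mathbb E\prod_x(1+t_x)^{K_x}\le\exp\Big(\sum_xs_xt_x\Big).
$$

The right side is the generating function of independent Poisson variables with means $s_x$.

The proof compares directed and undirected spanning trees. A direct comparison loses a factor of two per state, which is too much. To bound the probability that a given set $J$ of edges appears, we first eliminate all states except the root and the endpoints of $J$. The loss falls to $4^{|J|}$. A trace identity then bounds the sum of the budgets (Appendix B).

We perturb only symbols with $s_x=O(S/n)$. A few of their counts can still be large. To handle these, both input families include the same very rare, large perturbation. Whenever a count is too large for (4) to help, this common term dominates both sides.

## 5 Related work

The closest results differ in the resource they count or the task they solve.

| Work | Resource | Main guarantee |
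|---|---|---|
| Hellman and Cover (1970) | States | Optimal error for two simple hypotheses |
| Leighton and Rivest (1986) | States | Squared error $\Theta(1/S)$ for a coin's bias |
| Berg et al. (2022) | States | $\Omega(n+1/\beta)$ and $O(n\log n/\beta)$ at $\alpha=0$ |
| Canonne et al. (2022) | Samples | Tolerant testing, up to a logarithmic factor |
| This work | States | Tolerant testing in range (3), up to a constant |

Berg, Ordentlich, and Shayevitz (2024) survey finite-memory inference. The use of the tree theorem for lower bounds is due to Leighton and Rivest. Tests based on runs and rare transitions are standard in this literature. Another line of work trades memory bits against a finite number of samples (Diakonikolas et al., 2019; Canonne and Yang, 2023; Li and Lyu, 2025).

Our cancellation step follows Opazo (2026), who credits the clearing of attention denominators to Hsu and Xu (2026). Matching moments to bound the estimation of an $\ell_1$ norm goes back to Lepski, Nemirovski, and Spokoiny (1999). Valiant and Valiant (2011), Jiao, Han, and Weissman (2018), and Canonne et al. (2022) develop it for discrete distributions. The ratio $\alpha/\beta^2$ also governs the bounds of the last paper. In our setting, the priors must additionally survive reweighting by the machine's own denominator.

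The logarithmic resolution of polynomials under the weight $e^{-|t|}$ is classical (Freud, Giroux, and Rahman, 1978; Nevai and Totik, 1986). We prove the two forms we need. Theorem 2 combines Foster's identity (1949), the determinant inequality of Ostrowski and Taussky (1951), and the transfer-current theorem of Burton and Pemantle (1993). Schur complements of directed Laplacians are also compared with their symmetrizations by Cohen et al. (2018).

## 6 Limitations and conclusion

Our bounds count states only. The construction uses very small transition probabilities and an enormous expected number of samples. We do not determine the cost of deterministic testers or of radii with $\alpha/\beta\to1$. When $\alpha/\beta^2<\log^2n$, a polylogarithmic gap remains.

Within range (3), the state complexity is settled up to a constant. Arbitrary feedback and sharing of states among symbols gain only a constant factor over a machine that checks the symbols in order and restarts after each failure.

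## Appendix A. The upper bound: complete proofs

We first build a test for products of polynomial ratios, then construct the ratios and assemble the tester. The letter $C$ denotes absolute constants.

Write $\psi(v)=\log\cosh v$. This function is even and convex, and

$$
\frac{v^2}{2+|v|}\le\psi(v)\le|v|.
\tag{5}
$$

The lower bound follows by integrating $\tanh v=1-2/(1+e^{2v})\ge1-4/(2+v)^2$ for $v\ge0$.

### A.1 Multiplying preferences along a chain

Let $f_0,f_1$ be nonzero polynomials with nonnegative coefficients and degree at most $\ell\ge1$. Fix $t\in\mathbb R$, and suppose every $y_x=np_x$ is positive. We build a machine with $O(n\ell)$ states that halts almost surely and answers "above" with odds

$$
\exp\Big(\sum_x\log\frac{f_1(y_x)}{f_0(y_x)}-t\Big).
\tag{6}
$$

A round begins by choosing a track $i\in\{0,1\}$, with odds $e^{-t}$ in favor of track one. It then visits $x=1,\ldots,n$ in order. At $x$, it draws $j$ with probability $\gamma n^jf_{i,j}$, where $f_{i,j}$ is the coefficient of $y^j$ in $f_i$. The constant $\gamma>0$ is the same on both tracks and makes these probabilities sum to at most one. With the remaining probability, the round fails. The round also fails unless the next $j$ samples all equal $x$.

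A failure starts a new round. Completing track one gives "above", and completing track zero gives "below".

The state records the track, the symbol, and a countdown. Track $i$ is completed with probability $\gamma^n\prod_xf_i(y_x)>0$, which proves (6). If the exponent in (6) has absolute value at least $7$, the answer matches its sign with probability at least $0.999$.

### A.2 Oscillations from real exponentials

Let $D$ be a sufficiently large integer, let $R\ge D^2$ be an integer, and put $\Lambda=\frac14\log D$. We show that for every $|\nu|\le\Lambda$ there are complex $c_0,\ldots,c_R$ with

$$
\Big|e^{i\nu v}-\sum_{j=0}^Rc_je^{jv/R}\Big|\le\frac{e^{|v|}}D
\quad(v\in\mathbb R),
\qquad
\sum_j|c_j|\le D^{3D}.
\tag{7}
$$

The map $\lambda\mapsto\tan(\pi\lambda/4)$ sends the strip $|\operatorname{Re}\lambda|<1$ conformally onto the unit disk. Hence

$$
F_v(\zeta)=\exp\big(\tfrac4\pi v\arctan\zeta\big)
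$$

is analytic in the disk and bounded there by $e^{|v|}$.

Put $q=\lfloor R/D^2\rfloor$ and $\zeta_j=\tan(\pi jq/(4R))$ for $0\le j<D$. These nodes lie in $[0,1/D]$ and are at least $1/(3D^2)$ apart. Also $F_v(\zeta_j)=e^{jqv/R}$. The target is the value of $F_v$ at $\zeta=i\tanh(\pi\nu/4)$, and

$$
1-|\zeta|\ge e^{-\pi\Lambda/2}\ge D^{-1/2}.
$$

Interpolate $F_v$ at the nodes. Hermite's formula gives the error at $\zeta$ as

$$
\frac1{2\pi i}\oint\frac{F_v(z)}{z-\zeta}\prod_j\frac{\zeta-\zeta_j}{z-\zeta_j}\,dz .
$$

Letting the contour approach the unit circle bounds this by

$$
e^{|v|}\sqrt D\,\frac{(1-D^{-1/2}+1/D)^D}{(1-1/D)^D}
\le4\sqrt D\,e^{1-\sqrt D}e^{|v|}\le\frac{e^{|v|}}D .
$$

The Lagrange coefficients do not depend on $v$. Their absolute values sum to at most $D(6D^2)^{D-1}\le D^{3D}$, proving (7).

### A.3 Sharpening the corner

Keep $D,R,\Lambda$ as above. Let $\omega=c_2\Lambda$ for a small absolute constant $c_2>0$, with $D$ large enough that $\omega\ge1$. Put

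$$
H(v)=\frac{\psi(\omega v)}\omega,\qquad G=H-\psi,\qquad a=D^{-5D}.
$$

Convexity gives $0\le G\le H$. We construct nonzero polynomials $f_0,f_1$, with nonnegative coefficients and degree at most $6R$, such that

$$
\Big|\frac1a\log\frac{f_1(e^\theta)}{f_0(e^\theta)}-G(R\theta)\Big|\le\frac{H(R\theta)}{50}
\qquad(\theta\in\mathbb R).
\tag{8}
$$

**Factoring out the double zero.** Set $G_\infty=(1-1/\omega)\log2$ and $\mu(v)=1/(\omega^{-1}+|v|)$. Define the smooth function $k$ by

$$
G(v)=\tanh^2v\,\Big(G_\infty+\frac{k(v)}{\cosh v}\Big).
$$

We claim that

$$
|k|\le C\mu,\qquad|k'|\le C\mu^2,\qquad\|k\|_1\le C\omega .
\tag{9}
$$

The smooth function $\chi(v)=\psi(v)/v^2$ satisfies $|\chi|\le C/(1+|v|)$ and $|\chi'|\le C/(1+|v|)^2$. For $|v|\le1$, we have $\mu\ge1/2$ and

$$
G(v)\coth^2v=(v\coth v)^2\big(\omega\chi(\omega v)-\chi(v)\big).
$$

This gives the two pointwise bounds on $[-1,1]$. For $|v|\ge1$, use $\psi(v)=|v|-\log2+\log(1+e^{-2|v|})$. It shows that $G\coth^2v-G_\infty$ and its derivative are $O(e^{-2|v|})$. Thus $k$ and $k'$ are $O(e^{-|v|})$, completing (9).

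It follows that, for all real $v,s$,

$$
|k(v+s)-k(v)|\le C\omega|s|\mu(v).
\tag{10}
$$

Indeed, if $|s|\mu(v)\le1/2$, then $\mu\le2\mu(v)$ along the segment, and we apply the derivative bound with $\mu\le\omega$. Otherwise we use $\sup|k|\le C\omega$.

**Approximating by an exponential sum.** Let $\varrho(s)$ be the probability density proportional to $(\sin(s/4)/s)^4$. It has a finite first absolute moment, and its Fourier transform is supported in $[-1,1]$. By (10), the function

$$
k_\Lambda(v)=\int k(v-s/\Lambda)\varrho(s)\,ds
=\frac1{2\pi}\int_{-\Lambda}^{\Lambda}\hat k(\nu)\hat\varrho(\nu/\Lambda)e^{i\nu v}\,d\nu
$$

satisfies $|k_\Lambda-k|\le Cc_2\mu$.

Replace each $e^{i\nu v}$ by its approximation (7), and take real parts. Since $|\hat k|\le C\omega$, we obtain a real combination $Y$ of the functions $e^{jv/R}$, $0\le j\le R$, with

$$
|Y(v)-k_\Lambda(v)|\le C\Lambda^2e^{|v|}/D .
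$$

Its coefficients have absolute sum at most $C\Lambda^2D^{3D}$.

Put $\widetilde G=\tanh^2v\,(G_\infty+Y/\cosh v)$. Considering $|v|\le1$ and $|v|\ge1$ separately, and then using (5), gives

$$
(1+\mu(v))\tanh^2v\le4v^2\mu(v)\le8H(v).
$$

Therefore, for small $c_2$ and large $D$,

$$
|\widetilde G-G|\le C\big(c_2+\Lambda^2/D\big)H\le H/100 .
$$

**Making the coefficients nonnegative.** With $y=e^\theta$, write $\widetilde G(R\theta)=V(y)/Z(y)$, where

$$
Z=\cosh^3(R\theta),\qquad
V=\sinh^2(R\theta)\big(G_\infty\cosh(R\theta)+Y(R\theta)\big).
$$

Both are Laurent polynomials in $y$ with exponents in $[-3R,3R]$. The coefficients of $Z$ are nonnegative, and $Z\ge e^{3R|\theta|}/8$. Split $V=V_+-V_-$ according to the signs of its coefficients. For large $D$, we have $0\le V_\pm/Z\le D^{4D}$.

Take $f_1=y^{3R}(Z+aV_+)$ and $f_0=y^{3R}(Z+aV_-)$. The mean value theorem gives

$$
\log\frac{f_1}{f_0}=\frac{a\widetilde G(R\theta)}{1+\xi}
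\qquad\text{for some }0\le\xi\le D^{-D}.
$$

Since $|\widetilde G|\le2H$, this proves (8).

### A.4 Proof of the upper bounds in Theorem 1

Replace each sample by a uniform symbol with probability $9/10$. This uses no states and divides $d(p)$ by ten. After dividing $\alpha,\beta$ by ten, we may assume $y_x=np_x\ge9/10$. The value of $m$ is unchanged, and each condition in (3) is preserved.

Suppose (3) holds and $m$ exceeds a large absolute constant. Take $D=\lfloor\sqrt{\log m}\rfloor$, choose $\omega,a$ as in Appendix A.3, and set

$$
R=\Big\lceil\frac{70\alpha}{\beta^2\omega}\Big\rceil .
$$

Then $R\ge D^2$ by (3), and $anR\alpha\ge70am/\omega\ge70$.

**A separating statistic.** Put $\theta_x=\log y_x$, $z_x=y_x-1$, and $h(t)=H(Rt)/R$. Define

$$
\Phi=\frac1n\sum_x\big(h(\theta_x)-\theta_x\big).
$$

We have $h(t)\le|t|$, and $-\theta_x\le-\frac{10}9z_x$ whenever $z_x\le0$. Hence $\Phi\le\frac{20}9d(p)$.

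For a lower bound, note that $z_x\ge\theta_x$ and $\sum_xz_x=0$. The function $h$ is even, convex, and $1$-Lipschitz. Thus

$$
\Phi=\frac1n\sum_x\big(h(\theta_x)+z_x-\theta_x\big)
\ge\frac1n\sum_xh(z_x)\ge h(2d(p)).
$$

Since $\omega R\ge6\alpha/\beta^2$, inequality (5) gives

$$
h(2\beta)\ge\frac{2\omega R\beta^2}{1+\omega R\beta}
\ge\frac{12\alpha}{1+6\alpha/\beta}\ge3\alpha .
$$

Close inputs therefore have $\Phi\le20\alpha/9$, and far inputs have $\Phi\ge3\alpha$.

**Two testable parts.** With $f_0,f_1$ from (8), let

$$
\Phi_1=\frac1{nR}\sum_x\log\frac{1+y_x^{2R}}{2y_x^{2R}},
\qquad
\Phi_2=\frac1{anR}\sum_x\log\frac{f_1(y_x)}{f_0(y_x)} .
$$

Each summand of $\Phi_1$ equals $\psi(R\theta_x)-R\theta_x$. Since $\sum_x\theta_x\le0$, we have $0\le\Phi_1\le\Phi$ and $\frac1n\sum_xh(\theta_x)\le\Phi$. Equation (8) then gives $|\Phi_1+\Phi_2-\Phi|\le\Phi/50$. So $\Phi_1+\Phi_2$ is at most $2.27\alpha$ on close inputs and at least $2.94\alpha$ on far inputs.

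By Appendix A.1, either part can be compared with any fixed threshold using $O(nR)$ states. The comparison errs with probability at most $0.001$ when the gap is at least $\alpha/10$.

Compare $\Phi_1$ with $j\alpha/10$ for $j=1,\ldots,30$. Let $t$ be the largest threshold answered "above", or zero if there is none. Reject if $t=3\alpha$. Otherwise, reject exactly when a final comparison places $\Phi_2$ above $5\alpha/2-t$. Both decisions are absorbing.

With probability at least $0.969$, all comparisons with gap at least $\alpha/10$ are correct. In that event, $t=3\alpha$ cannot occur on a close input. If $t<3\alpha$, then $\Phi_1-\alpha/5\le t\le\Phi_1+\alpha/10$, so the final comparison has the correct sign and a sufficient gap.

Only a constant amount of information passes between comparisons. The machine has $O(nR)$ states, and $\omega=\Theta(\log\log m)$ gives the claimed bound.

For bounded $m$, and for the last statement of the theorem, take $\omega=1$ and $\Phi_2=0$. Then $\Phi=\Phi_1$ and $nR\alpha\ge70m\ge70$. The final comparison is deterministic, and the same argument uses $O(n+n\alpha/\beta^2)$ states. ∎

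## Appendix B. Tree counts: complete proof

**Proof of Theorem 2.**

**Edge budgets.** Let $\pi$ be the stationary law under uniform input. For an edge $e=(i\to j)$ with label $x$, put

$$
F_e=\pi_iP_x(i,j)/n,\qquad b_e=\mathbf 1_i-\mathbf 1_j .
$$

Stationarity says that $F$ is a circulation. Every vertex other than the root has one outgoing tree edge. Conditional on its root, $\mathcal T$ therefore has probability proportional to $\prod_{e\in\mathcal T}F_e$.

Define the directed Laplacian and its symmetric part:

$$
L=\sum_{e=(i\to j)}F_e\mathbf 1_ib_e^\top,
\qquad
U=\frac{L+L^\top}2=\sum_e\frac{F_e}2b_eb_e^\top .
$$

The last equality uses the circulation property. Set

$$
\ell_e=\frac{F_e}2b_e^\top U^+b_e
=\frac{F_e}2\sup_{\phi\text{ nonconstant}}\frac{(b_e^\top\phi)^2}{\phi^\top U\phi},
$$

where $U^+$ is the pseudoinverse. Then $\sum_e\ell_e=\operatorname{tr}(UU^+)\le S$. We claim that, for every root $r$ and every edge set $J$,

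$$
\Pr(J\subseteq\mathcal T\mid\text{root}=r)\le\prod_{e\in J}4\ell_e .
\tag{11}
$$

**Eliminating the other states.** Let $V$ consist of $r$ and the endpoints of $J$, so $|V|\le2|J|+1$. Let $O$ be the remaining states, and form

$$
L'=L_{VV}-L_{VO}L_{OO}^{-1}L_{OV}.
$$

If $O$ is empty, take $L'=L$.

Writing $P$ for the transition matrix under uniform input, we have $L=\operatorname{diag}(\pi)(I-P)$. Irreducibility makes $\sum_tP_{OO}^t$ converge, so $L_{OO}^{-1}$ exists and is entrywise nonnegative. Thus $L'$ has zero row and column sums, and its off-diagonal entries are at most those of $L_{VV}$. It is the Laplacian of a circulation on $V$ containing the original edges within $V$ and some additional edges.

The directed matrix-tree theorem says that the total weight of the arborescences rooted at $r$ is $\det L^{(r)}$, where row and column $r$ are deleted. Multiplying the weights of the edges in $J$ by indeterminates changes only $L_{VV}$. The identity

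$$
\det L^{(r)}=\det L_{OO}\cdot\det L'^{(r)}
$$

continues to hold. Hence the probability in (11) is the same in the reduced graph.

Let $U'$ be the symmetric part of $L'$. Extend a vector $\phi$ on $V$ to a vector $\widetilde\phi$ by setting $\widetilde\phi_O=-L_{OO}^{-1}L_{OV}\phi$. Then

$$
\phi^\top U'\phi=\widetilde\phi^\top L\widetilde\phi=\widetilde\phi^\top U\widetilde\phi .
$$

So the reduced undirected graph is connected, and $\frac{F_e}2b_e^\top U'^+b_e\le\ell_e$ for $e\in J$.

**Comparing with undirected trees.** The matrix $L'^{(r)}$ is the positive definite matrix $U'^{(r)}$ plus a skew-symmetric matrix. Every real skew-symmetric $M$ satisfies $\det(I+M)\ge1$. Therefore $\det L'^{(r)}\ge\det U'^{(r)}$.

Give each reduced edge the undirected weight $F_e/2$. The total spanning-tree weight is then $\det U'^{(r)}$. Distinct arborescences rooted at $r$ give distinct spanning trees, and their directed weight is $2^{|V|-1}\le4^{|J|}$ times their undirected weight. So the left side of (11) is at most $4^{|J|}$ times the probability that the weighted undirected tree contains $J$.

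By the transfer-current theorem (Burton and Pemantle, 1993), that probability equals

$$
\det\Big(\tfrac12\sqrt{F_eF_f}\;b_e^\top U'^+b_f\Big)_{e,f\in J}.
$$

The matrix is positive semidefinite. Hadamard's inequality bounds its determinant by $\prod_{e\in J}\ell_e$, proving (11).

**Summing over edge sets.** Write $x(e)$ for the label of $e$, and set $s_x=4\sum_{e:\,x(e)=x}\ell_e$. Averaging (11) over the root gives

$$
\mathbb E\prod_x(1+t_x)^{K_x}
=\sum_J\Pr(J\subseteq\mathcal T)\prod_{e\in J}t_{x(e)}
\le\prod_e\big(1+4\ell_et_{x(e)}\big)
\le\exp\Big(\sum_xs_xt_x\Big).
$$

∎

## Appendix C. The lower bound: complete proofs

We construct the finite difference, turn it into two nonnegative measures, and apply them to (2).

### C.1 A finite difference with exponential weights

There are absolute constants $0<c_0\le1\le C_0$ with the following property. Let $D\ge3$ be an integer, $\kappa>0$, and $0<b\le c_0/(\kappa\log D)$. Then some finitely supported signed measure $\tau$ on $\{b\le|t|\le D/\kappa\}$ satisfies (4) for every polynomial of degree at most $D$, and

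$$
\int|t|e^{\kappa|t|}\,d|\tau|\le C_0b^2\kappa\log D .
\tag{12}
$$

By rescaling, it suffices to prove this for $\kappa=1$.

**A derivative bound.** Let $Q$ be a nonzero polynomial of degree at most $D$, and put $M=\max_{|t|\le D}|Q(t)|e^{-|t|}$. Chebyshev's growth bound gives $|Q(t)|\le Me^D(2|t|/D)^D$ for $|t|\ge D$. On the whole real line, therefore,

$$
\log\frac{|Q(t)|}M\le\varphi(t):=3D\log(1+|t|/D).
$$

The logarithm of a polynomial's modulus is at most its Poisson integral in either half-plane. The function $\varphi$ is subadditive and increases with $|t|$. For $|x|,|y|\le2/\log D$, this gives

$$
\log\frac{|Q(x+iy)|}M
\le\varphi(x)+\frac1\pi\int\frac{\varphi(2s/\log D)}{1+s^2}\,ds .
$$

The first term is at most $6$. On $|s|\le D$, the bound $\varphi(t)\le3|t|$ shows that the integral is at most $6\log(1+D^2)/\log D=O(1)$. On $|s|>D$, the numerator is at most $3D\log(1+2|s|/D)$, and substituting $s=Ds'$ again gives $O(1)$. Cauchy's estimate on circles of radius $1/\log D$ yields

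$$
|Q'(t)|\le CM\log D\qquad(|t|\le1/\log D).
$$

Let $M_0=\max_{b\le|t|\le D}|Q(t)|e^{-|t|}$. For small $c_0$ and $|t|\le b$,

$$
|Q(t)|\le|Q(b)|+2bCM\log D\le eM_0+M/2 .
$$

Thus $M\le2eM_0$, and

$$
\Big|\frac b2\big(Q(b)-Q(-b)\big)\Big|\le C_0b^2M_0\log D .
$$

**Representing the functional.** By finite-dimensional duality and Carathéodory's theorem, there are finitely many points with $b\le|t_i|\le D$ and real numbers $a_i$ such that, for all $Q$ of degree at most $D$,

$$
\frac b2\big(Q(b)-Q(-b)\big)=\sum_ia_ie^{-|t_i|}Q(t_i),
\qquad\sum_i|a_i|\le C_0b^2\log D .
$$

Apply this to $Q(t)=(f(t)-f(0))/t$. The measure $\tau=\sum_ia_ie^{-|t_i|}t_i^{-1}\delta_{t_i}$ satisfies (4) and (12).

### C.2 Two measures with nearly equal exponential moments

Assume (3), and set

$$
\eta=\frac1{100},\qquad b=50\beta,\qquad D=\lceil\log(m+16)\rceil,
$$

$$
R=\frac{c\,\alpha}{\beta^2\log D},\qquad\kappa=9R,\qquad W=\frac{3\log n}R .
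$$

Choose the absolute constant $c>0$ so small that Appendix C.1 applies and

$$
C_0b^2\kappa\log D\le\eta\alpha,\qquad
\kappa\alpha\le\frac mn,\qquad
R\alpha\le\frac1{20},\qquad
Rb\le\frac1{10}.
$$

Here $1\le m\le n/4$. For large $n$, we also have

$$
D\le3\log n,\qquad
nR\alpha=\frac{cm}{\log D}\ge\frac c2,\qquad
W\le\frac{3\log D}{c\log n}=o(1),\qquad
\alpha=o(1).
\tag{13}
$$

All limits are as $n\to\infty$, uniformly over (3).

Write $\tau=\tau_+-\tau_-$ for the Jordan decomposition. Define measures $A,B$ through their integrals:

$$
\begin{aligned}
A(f)&=f(0)+\frac12\int\big(f-f(0)\big)\,d\tau_++e^{-2RW}f(W),\\
B(f)&=\frac{f(-b)+2f(0)+f(b)}4+\frac12\int\big(f-f(0)\big)\,d\tau_-+e^{-2RW}f(W).
\end{aligned}
$$

The total mass of $|\tau|$ is at most $\eta\alpha/b\le\eta$. So both measures are nonnegative and put mass at least $1/4$ at zero. Without their common atom at $W$, they are probability measures on $[-W/9,W/9]$. By (4), they agree on polynomials of degree at most $D$.

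Put $M_A(j)=\int e^{jt}\,dA$, and define $M_B$ likewise. We prove that

$$
|M_A(j)-M_B(j)|\le\frac{4\eta}n\min\{M_A(j),M_B(j)\}
\qquad\text{for every real }j\ge0 .
\tag{14}
$$

For $j\le3R$, the remainder of $e^{jt}$ after its degree-$D$ Taylor polynomial is at most $3^{-D}\kappa|t|e^{\kappa|t|}$ in absolute value. At $t=\pm b$, it is at most $3^{-D}\kappa^2b^2$. Using (12) and $\kappa b^2\le\eta\alpha$, we get

$$
|M_A(j)-M_B(j)|\le3^{-D}\kappa\eta\alpha\le\eta/n .
$$

Both moments are at least $1/4$, which gives (14) in this range.

For $j>3R$, the difference is at most $e^{jW/9}$. The common atom contributes at least $e^{jW/3}$ to each moment. The relative difference is thus at most $e^{-2jW/9}\le n^{-2}$, completing (14).

For $0\le j\le R$, the common atom contributes at most $n^{-3}$. Equations (12) and (13) therefore give, for large $n$,

$$
|M_A(j)-1|\le R\alpha,
\qquad
\int|t|e^{jt}\,dA\le\eta\alpha
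\qquad(0\le j\le R).
\tag{15}
$$

### C.3 Proof of the lower bound in Theorem 1

Suppose there is a tester with $S\le nR/64$ states.

**Making the machine irreducible.** We use only inputs $p_\theta$ whose coordinates $\theta_x$ lie in the supports of $A$ and $B$. These form a finite set of full-support distributions, independent of the machine.

At each step, return to the start state with probability $\gamma$, and delete unreachable states. The new machine is irreducible. Its stationary law is the average of the original time-$t$ laws with weights $\gamma(1-\gamma)^t$. As $\gamma\to0$, this converges to the original limiting time average. Fix $\gamma$ so that the error is at most $0.34$ on every close or far input in our finite set.

**Choosing the symbols.** Apply Theorem 2, and let $I=\{x:s_x\le8S/n\}$. Then $|I|\ge n/2$. Taking $t_x=e-1$ on a subset $J\subseteq I$, and zero elsewhere, gives

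$$
\mathbb E\exp\Big(\sum_{x\in J}K_x\Big)\le e^{R|J|/4}.
$$

Define the total excess $X=\sum_{x\in I}(K_x-R/2)_+$. By (13), $R\ge4\log n$ for large $n$, so

$$
\mathbb Ee^X\le\mathbb E\prod_{x\in I}\big(1+e^{K_x-R/2}\big)\le\big(1+e^{-R/4}\big)^n\le e .
\tag{16}
$$

In particular, $\mathbb EX\le1$.

**Clearing the denominator.** Fix $\theta_x=0$ outside $I$. Define a probability law on trees and inputs by

$$
\mathbb P_A(T,\theta)\ \propto\ \Pr(\mathcal T=T)\,e^{\langle K(T),\theta\rangle}\prod_{x\in I}A(\{\theta_x\}),
$$

and define $\mathbb P_B$ in the same way. Write $\mathbb E_A$ and $\mathbb E_B$ for the expectations. We use three properties of $\mathbb P_A$, and their analogues for $\mathbb P_B$:

- Given $\theta$, the mean of $g(\mathcal T)$ is $\operatorname{acc}(p_\theta)$, by (2).
- Given the tree, the coordinates $\theta_x$ for $x\in I$ are independent, with laws $e^{K_xt}\,dA(t)/M_A(K_x)$.
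- The tree has its original law reweighted by $\prod_{x\in I}M_A(K_x)$.

By (14), the unnormalized tree weights under the two laws differ by a factor of at most $e^{4\eta}$. The normalized tree laws differ by a factor of at most $e^{8\eta}$. Whatever the values are,

$$
|\mathbb E_A\,g(\mathcal T)-\mathbb E_B\,g(\mathcal T)|\le8\eta .
\tag{17}
$$

It remains to show that the input is usually close under $\mathbb P_A$ and usually far under $\mathbb P_B$.

**Large counts remain rare.** The measure $A$ is supported in $[-W,W]$. Comparing each $M_A(K_x)$ with $M_A(\min\{K_x,R/2\})$ and using (15) gives

$$
\Big|\log\prod_{x\in I}M_A(K_x)\Big|\le2nR\alpha+WX .
$$

Take $n$ large enough that $W\le1/2$. By Jensen's inequality, the normalizing constant $\mathbb E\prod_{x\in I}M_A(K_x)$ is at least $e^{-2nR\alpha-1}$. Together with (16), this gives

$$
\mathbb E_A\,e^{X/2}\le e^{4nR\alpha+2},
\qquad\text{so}\qquad
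\mathbb E_AX\le8nR\alpha+4 .
$$

Call $x\in I$ *heavy* if $K_x>R$, and *light* otherwise. The number $N_{\mathrm h}$ of heavy symbols is at most $2X/R$. By (13),

$$
\mathbb E_AN_{\mathrm h}\le16n\alpha+8/R=O(n\alpha).
\tag{18}
$$

The bound $O(n\alpha)$ also holds under $\mathbb P_B$, since the tree laws differ by a bounded factor.

**The first input is close.** Since $|\theta_x|\le1/2$, we have $|e^{\theta_x}-1|\le2|\theta_x|$. For a light symbol, (15) and $M_A\ge1/4$ bound the conditional mean of this quantity by $8\eta\alpha$. A heavy symbol contributes at most $2W$. The triangle inequality gives $d(p_\theta)\le\frac1n\sum_x|e^{\theta_x}-1|$. Hence

$$
\mathbb E_A\,d(p_\theta)\le8\eta\alpha+O(W\alpha)\le9\eta\alpha .
$$

By Markov's inequality, $d(p_\theta)\le\alpha$ with probability at least $0.91$. Correctness gives

$$
\mathbb E_A\,g(\mathcal T)\ge0.91\cdot0.66>0.6 .
$$

**The second input is far.** By (18) and $\alpha=o(1)$, there are at least $n/4$ light symbols with probability $1-o(1)$ under $\mathbb P_B$. For each light symbol, (14) and (15) give $M_B(K_x)\le1.1$. Given the tree, it takes each of the values $b$ and $-b$ with probability at least

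$$
\frac{e^{-Rb}}{4\cdot1.1}\ge\frac15 .
$$

Conditional independence and Chebyshev's inequality show that each value occurs at least $n/25$ times, with probability $1-o(1)$.

Pair coordinates equal to $b$ with coordinates equal to $-b$. Since $\sum_xe^{\theta_x}\le2n$, the two probabilities in each pair differ by at least $b/n$. Each pair contributes at least $b/(2n)$ to $d(p_\theta)$, so $d(p_\theta)\ge b/50=\beta$. Correctness gives

$$
\mathbb E_B\,g(\mathcal T)\le0.34+o(1).
$$

The two acceptance bounds contradict (17). Therefore

$$
S^\star(n,\alpha,\beta)>\frac{nR}{64}
=\Omega\!\left(\frac{n\alpha}{\beta^2\log\log(m+16)}\right).
$$

With Appendix A, this proves Theorem 1. ∎
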